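# Approximating Evil Hangman on Regular Languages Is EXPSPACE-Complete When the Setter Picks the Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Evil Hangman, a cheating setter tries to force as many failed guesses as possible while keeping her answers consistent with some word of a language. Barbay and Subercaseaux proved the game coNP-hard for finite, regular and context-free languages. We determine its complexity for the last two classes, when the alphabet, of size $\sigma$, is part of the input.

Our main result concerns deterministic finite automata and a setter who picks the word length. For every fixed $0<\varepsilon<1/2$, it is EXPSPACE-complete to tell whether she can force at least $\sigma^{1-\varepsilon}$ failures or at most $\sigma^{\varepsilon}$. The exponent of this gap is optimal. In the same setting, deciding whether she can force $d$ failures takes space $N^{\Theta(d)}$ on automata of size $N$, unconditionally.

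If the length is prescribed in binary, the gap problem is NEXP-complete. If it is prescribed in unary, the exact problem is PSPACE-complete. For context-free grammars and a freely chosen length, the game is undecidable. Finally, for explicit word lists, the guesser's problem is W[P]-hard in $d$. This answers the open question of Barbay and Subercaseaux negatively unless FPT = W[P].

## 1 Introduction

In Hangman, the *setter* announces the length of a secret word and the *guesser* names letters one at a time. The setter reveals the positions of each letter named, and the guess *fails* if there are none. In Evil Hangman she never commits to a word, and may give any answer that leaves some word of the language consistent with the play so far.

Barbay and Subercaseaux [4] showed that the usual greedy way of cheating has unbounded competitive ratio, and that deciding whether the setter can force $d$ failures is coNP-hard for word lists. They then considered the Chomsky hierarchy. For context-sensitive and Turing-recognizable languages, they derived hardness from that of the membership problem. For regular and context-free languages, where membership is easy, they obtained only the coNP-hardness inherited from lists. They also asked whether the game is fixed-parameter tractable in $d$. Lokshtanov and Subercaseaux [8] later raised the question of dictionaries given by automata for Wordle.

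This leaves a basic question: **how well can an efficient setter cheat when the language is as simple as a deterministic finite automaton (DFA)?** The number of failures is always less than the alphabet size $\sigma$. When the setter picks the length, we show that it can be approximated within a factor $\sigma$ in polynomial space, while approximating it within $\sigma^{1-\varepsilon}$ is EXPSPACE-hard. Moreover, no polynomial-space setter is $\sigma^{1-\varepsilon}$-competitive. Neither lower bound needs a complexity assumption.

We fix the model in Section 2 and prove upper bounds in Section 3. Section 4 contains the main theorem and its consequences. Section 5 treats unary lengths, grammars and word lists, and Section 6 discusses what remains open. The table summarizes the classification for unbounded alphabets. A dagger means that hardness also holds for approximation within $\sigma^{1-\varepsilon}$.

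| Language given by | Length in unary | Length in binary | Length picked by the setter |
|---|---|---|---|
| DFA or NFA | PSPACE-complete | NEXP-complete† | EXPSPACE-complete† |
| Context-free grammar | PSPACE-complete | NEXP-complete† | undecidable† |

The closest earlier result we know is due to Barceló, Libkin and Reutter [5]. They proved it EXPSPACE-complete to decide whether one word matches a regular expression under every substitution of letters for its variables. Our intermediate problem has the same quantifier structure, and the main work lies in creating a gap. For a fixed word, that problem is a minimum label cut, whose inapproximability was studied by Zhang et al. [10].

We borrow two ideas. One is checking a computation by fingerprints, as in Lipton [7] and Condon [6]. The other is encoding choices so that a small set contains few codewords, as in Umans [9]. The difficulty here is that a small automaton can neither store the encoded choice nor decode it. We make the setter write an exponentially long decoding table into her word, and we check that table with a second test whose seed is short enough to store.

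Both players are assumed to know the language.

## 2 Preliminaries

We define the value of the game on a dictionary (Section 2.1) and then on a language (Section 2.2). We use Savitch's theorem, the space hierarchy theorem, the Schwartz–Zippel lemma and the PSPACE-completeness of quantified Boolean formulas in their textbook forms [2].

### 2.1 Evil Hangman on a dictionary

A *dictionary* $S$ is a nonempty set of words of a common positive length over an alphabet $\Sigma$ of size $\sigma$. A letter $a$ partitions $S$ into *classes* according to the positions where $a$ occurs. It is *informative* if there are at least two classes. We write $S^{-a}$ for the set of words of $S$ that do not contain $a$.

The setter answers a guess by choosing a class. An uninformative guess leaves the candidates unchanged, and a last remaining candidate can be spelled out without failure. The number $W(S)$ of failures under optimal play is therefore $0$ if $|S|=1$, and otherwise

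$$
W(S)=\min_{a\text{ informative}}\ \max_{S'\text{ a class of }a}\Big(W(S')+[\,S'=S^{-a}\,]\Big), \tag{1}
$$

where the bracket is $1$ if the condition holds and $0$ otherwise. Clearly $W(S)<\sigma$. Also $W$ is monotone under inclusion, since a guessing strategy for $S$ works for every subset of $S$.

### 2.2 Evil Hangman on a language

For $L\subseteq\Sigma^*$ and $k\ge1$, let $W_k(L)=W(L\cap\Sigma^k)$, with value $0$ if the intersection is empty. Let $W_*(L)=\max_k W_k(L)$.

> **Evil Hangman.** Given a description of $L$, a length $k$ and an integer $d\geq 1$, decide whether $W_k(L)\ge d$. In the *free-length* version no $k$ is given, and the question is whether $W_*(L)\ge d$.

The version with a given length is the one formalized in [4]. The free-length version also includes the setter's opening move of announcing a length. We write $N\ge\sigma$ for the size of the description of $L$. Hardness refers to polynomial-time many-one reductions, and W[P]-hardness to parameterized ones.

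## 3 Small hard dictionaries

Although a language may have very many words of one length, the setter needs only a few of them.

**Lemma 1.** *If $W(S)\ge d\geq 0$, then some dictionary $T\subseteq S$ has $|T|\le\sigma^d$ and $W(T)\ge d$.*

*Proof.* We use induction on $d$. For $d=0$, one word suffices. For $d\ge1$, we may assume that $S$ is inclusion-minimal with $W(S)\ge d$.

Let $a$ be informative. By minimality, every class of $a$ has value at most $d-1$. So (1) implies that $S^{-a}$ is nonempty and has value $d-1$. By induction, choose $T_a\subseteq S^{-a}$ with $|T_a|\le\sigma^{d-1}$ and $W(T_a)\ge d-1$. Let $T$ be the union of these sets.

Every word of $S$ contains an informative letter, namely its letter at a position where it differs from another word. Hence no word belongs to every $T_a$, and $|T|\ge2$. A letter $a$ that is informative for $T$ is informative for $S$, and $T^{-a}\supseteq T_a$. Thus $W(T)\ge d$ by (1). ∎

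**Theorem 2.** *Free-length Evil Hangman on NFAs is decidable in space $N^{O(d)}$ and belongs to EXPSPACE. For NFAs and context-free grammars, Evil Hangman belongs to NEXP when $k$ is binary, and to PSPACE when $k$ is unary.*

*Proof.* We may assume $d<\sigma$. In the free-length case, guess $\sigma^d$ words of equal length in parallel, one position at a time, together with accepting runs. Repetitions are allowed. Store only:

- the current state of each run;
- which letters have occurred in each word;
- for each letter and each pair of words, whether the positions of that letter have differed.

This information suffices to evaluate (1), whose recursion has depth at most $\sigma$. The procedure is correct by Lemma 1 and monotonicity. It uses nondeterministic space $\sigma^{O(d)}\log N$, so Savitch's theorem gives the claim.

For binary $k$, guess the $\sigma^d$ words in full, check their membership and evaluate (1). All of this takes exponential time.

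For unary $k$, search the game tree depth first. A position consists of the revealed pattern and the guessed letters. Its consistency can be tested in polynomial space by enumerating $\Sigma^k$. ∎

In particular, whether $W_*(L)=0$ is decidable in polynomial space, and this gives a factor-$\sigma$ approximation. It also shows that EXPSPACE-hardness of approximation cannot come from the usual gap between zero and a positive value.

## 4 Hardness of Approximating an Optimal Evil Adversary

Fix $0<\varepsilon<1/2$ and consider the following promise problem.

> **Gap Evil Hangman.** Given a DFA for a language $L$ over $\sigma\ge2$ letters, distinguish $W_*(L)\ge\sigma^{1-\varepsilon}$ from $W_*(L)\le\sigma^\varepsilon$. If a length $k$ is also given, use $W_k$ in place of $W_*$.

**Theorem 3.** *For every fixed $0<\varepsilon<1/2$, Gap Evil Hangman is EXPSPACE-complete in the free-length version, and NEXP-complete when $k$ is given in binary.*

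*Proof.* Membership follows from Theorem 2. For hardness, let $M$ be a one-tape machine that uses at most $2^\ell$ cells on input $z$, where $\ell$ is polynomial in $|z|$. Put $e=\lceil2/\varepsilon\rceil$, and let $H$ be a sufficiently large power of two of order $\ell+|z|$. We combine two lemmas proved below.

- Lemma 6 builds an automaton whose transitions carry tags. If $M$ accepts $z$, some word remains accepted after the deletion of any $H^{e-1}$ tags. Otherwise, every word can be blocked by deleting at most $\gamma\ell$ tags, where $\gamma$ depends only on $e$.
- Lemma 5, applied with $D=H^{e-1}$, turns that automaton into a DFA with $H^e\le\sigma\le2H^e$. Its language $L$ has $W_*(L)=H^{e-1}-1$ in the first case and $W_*(L)<\gamma\ell$ in the second.

For $H\ge\max\{4,\gamma,\ell\}$ we have

$$
H^{e-1}-1\ge2H^{e-2}\ge\sigma^{1-\varepsilon}
\qquad\text{and}\qquad
\gamma\ell\le H^2\le\sigma^\varepsilon .
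$$

This proves EXPSPACE-hardness.

If $M$ is nondeterministic and runs in time $2^\ell$, Lemma 6 provides its word at length $m=2^{\ell+H^\gamma}$. The corresponding length $k(m)$ in Lemma 5 has polynomially many bits. This proves NEXP-hardness. ∎

### 4.1 Encoding a tagged automaton as a language

**Definition 4 (Tagged automaton).** A *tagged automaton* is an NFA over an input alphabet $\Gamma$, with one initial state and no empty moves, in which each transition carries at most one *tag* from a set $\Lambda$. A set $Z\subseteq\Lambda$ *blocks* $x\in\Gamma^*$ if every accepting run on $x$ uses a tag in $Z$. Let $\operatorname{cut}(x)$ be the least size of a blocking set, or $\infty$ if there is none.

In the encoding, the guesser learns the input word for free. The run stays hidden until he finds one of its letters.

**Lemma 5.** *Given a tagged automaton and an integer $D\ge2$ in unary, one can construct in polynomial time a DFA over $|\Gamma|+|\Lambda|+2D$ letters, and an integer $b$, with the following properties. Every word of its language $L$ has length $k(m)=|\Gamma|+mb$ for some $m\ge1$, and*

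$$
W_{k(m)}(L)=\max\Big\{0,\ \min\big\{D,\max_{|x|=m}\operatorname{cut}(x)\big\}-1\Big\}.
$$

*Proof.* The alphabet is the disjoint union of $\Gamma$, $\Lambda$ and two letters $\star_i,\bullet_i$ for each *address* $i\in[D]$. Let $\Theta$ be the set of transitions. For $i\in[D]$ and $\theta\in\Theta$, define a word $\operatorname{slot}(i,\theta)$ whose positions are indexed by $[D]\times\Theta$. Position $(i,\theta)$ holds the tag of $\theta$, or $\bullet_i$ if $\theta$ is untagged. Every other position holds $\star_i$.

Let $\pi$ list the letters of $\Gamma$. For each address $i$ and each accepting run $\theta_1\cdots\theta_m$ on an input $x_1\cdots x_m$ with $m\geq1$, put into $L$ the word

$$
\pi\ x_1\operatorname{slot}(i,\theta_1)\ \cdots\ x_m\operatorname{slot}(i,\theta_m).
$$

Thus $b=1+D|\Theta|$. A DFA for $L$ stores the address, the simulated state, the last input letter and the part of the current slot read so far. Slots have only polynomially many prefixes, so the DFA has polynomial size.

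Let $u=\min\{D,\max_{|x|=m}\operatorname{cut}(x)\}$. If $u=0$, there is no word of length $k(m)$. Assume $u\ge1$.

The setter fixes an $x$ of length $m$ with $\operatorname{cut}(x)\ge u$ and answers guesses in $\Gamma$ accordingly. Any $u-1$ letters outside $\Gamma$ leave some address and some accepting run on $x$ untouched. She can therefore reject the first $u-1$ guesses outside $\Gamma$. The guesser must make these guesses in order to reveal the slots.

Conversely, the guesser first asks all of $\Gamma$ and learns $x$ without failing. He then takes the shorter of two lists, a minimum blocking set for $x$ or $\star_1,\dots,\star_D$, and asks its letters until one succeeds. This costs at most $u-1$ failures. The successful guess reveals the address $i$, by its name or by its position within a slot. The positions of $\star_i$, which is sure to occur, then determine the run and hence the word. ∎

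The rest of the proof is about automata alone.

**Lemma 6.** *For every integer $e\ge3$ there is an integer $\gamma$ such that every nondeterministic one-tape machine $M$ admits a constant $H_0$ with the following property. Given an input $z$, an integer $\ell\ge1$ and a power of two $H\ge\max\{H_0,\ell,|z|+1\}$, one can construct in time $H^\gamma$ a tagged automaton with $H^e$ tags and at most $H$ input letters such that:*

1. *If $M$ accepts $z$ within $H^\ell$ cells and $\tau\geq1$ steps, then for every $m\ge\tau2^{H^\gamma}$ some word $x$ of length $m$ has $\operatorname{cut}(x)>H^{e-1}$.*
2. *For every word $x$, if $M$ does not accept $z$ within $H^\ell$ cells and $|x|$ steps, then $\operatorname{cut}(x)\le\gamma\ell$.*

We prove this in Sections 4.2–4.5. We assume that initial states of machines are not accepting.

### 4.2 Transcripts and fingerprints

Write a configuration as a row of tape symbols, with the state attached to the scanned cell.

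**Definition 7 (Transcript).** A *transcript* of width $w$ is a nonempty sequence $(u_1,v_1),\dots,(u_p,v_p)$ of pairs of rows of length $w$. Each pair is written as $w$ *columns* $(u_i[j],v_i[j])$, and an end marker follows the last pair.

The transcript is *locally correct* if $u_1$ is the initial configuration, each $v_i$ follows from the configuration $u_i$ in one move, and $v_p$ is accepting. It is *correct* if in addition $v_i=u_{i+1}$ for all $i<p$.

Given the machine's input, local correctness can be checked in one pass using a column counter and constant further memory.

The equalities $v_i=u_{i+1}$ are tested by fingerprints. Suppose $w=h^\lambda$. Index the cells by $\{0,\dots,h-1\}^\lambda$, and identify the cell symbols with distinct elements of a finite field $K$. For a *seed* $r\in K^\lambda$, put

$$
\varphi_u(r)=\sum_j u[j]\,r_1^{j_1}\cdots r_\lambda^{j_\lambda}.
$$

A transcript *passes* $r$ if $\varphi_{v_i}(r)=\varphi_{u_{i+1}}(r)$ for all $i<p$. A correct transcript passes every seed. Distinct rows give distinct polynomials of degree less than $\lambda h$. By the Schwartz–Zippel lemma, a transcript that is locally correct but not correct therefore satisfies

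$$
\Pr_r[\text{it passes }r]<\lambda h/|K|. \tag{2}
$$

Apart from the seed and the column index, this test stores two running sums, the previous fingerprint if there is one, and a flag recording a mismatch. Its memory thus ranges over a set $Q$ of size $O(|K|^3)$. We write $\operatorname{next}(r,j,y,q)$ for the memory after reading column $y$ at index $j$ with memory $q$.

We use the test twice. *Long seeds* test transcripts of $M$. *Short seeds* test transcripts of an auxiliary machine that uses only polynomial space.

### 4.3 Encoding long seeds by tags

Set

$$
B=H^e,\qquad D=H^{e-1},\qquad c=2e+1,\qquad J=D^c .
$$

Let $\Lambda$ be the set of bit strings of length $\log_2B$. Let $K$ be the field of size

$$
|K|=JB^2H^2=H^f,\qquad\text{where } f=(e-1)c+2e+2 .
$$

Long seeds are the elements of $K^\ell$. They are used with $(h,\lambda)=(H,\ell)$, and from now on $Q$ and $\operatorname{next}$ refer to this test.

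Put $n=f\ell+e+1$. Since $\ell\le H$, we can choose $H_0$ so that long seeds and elements of $\Lambda^n$ have at most $H^2$ bits. All our fields have characteristic two and are represented using the lexicographically first irreducible polynomial of the required degree.

Given a map $C:K^\ell\to\Lambda^n$, say that $Z\subseteq\Lambda$ *covers* a seed $r$ if every entry of $C(r)$ lies in $Z$.

**Lemma 8.** *There is a map $C$ such that every set of at most $D$ tags covers fewer than $D$ long seeds. Such a map can be found and evaluated in space $O(DH^2)$ and time $2^{O(DH^2)}$.*

*Proof.* Identify $\Lambda^n$ with the field of size $B^n$, and embed the long seeds in it by padding. Let $C$ be a uniformly random polynomial of degree less than $D$. Its values at any $D$ distinct points are independent and uniform. The probability that some $D$ tags cover some $D$ distinct seeds is at most

$$
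B^D\,|K|^{\ell D}\,(D/B)^{nD}=H^{(e+f\ell-n)D}=H^{-D}<1 .
$$

So a suitable polynomial exists. Find the first one by trying all polynomials and all sets of $D$ tags, counting the covered seeds each time. The objects stored have $O(DH^2)$ bits in total. ∎

We also need to tell the covered seeds apart. Let $F$ be the field of size $B^2$. For $t\in F$, let $h_t(r)\in F$ be the value at $t$ of the polynomial whose coefficients are the bits of $r$. Two distinct seeds collide for fewer than $H^2$ values of $t$, and $|F|=D^2H^2$. Hence

$$
\text{on any set of fewer than } D \text{ long seeds, some } h_t \text{ is injective.} \tag{3}
$$

### 4.4 A script and its reader

An automaton of size $H^\gamma$ cannot in general store a long seed. Instead, it will read a table of what every seed would do at every step.

The table is printed by a nondeterministic machine $P$ on input $(z,H,\ell)$. First $P$ computes $C$. Then, for each $\alpha\in F$, it prints one *part*, as follows.

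1. Print `start`.
2. Guess a transcript $T_\alpha$ of $M$ of width $H^\ell$, one column at a time, rejecting if it is not locally correct for $z$.
3. After guessing a column $y$ at index $j$, print `column`. Then, for every $t\in F$, every $q\in Q$ and every long seed $r$ with $h_t(r)=\alpha$, print the *record*
$$\big(t,\ q,\ \operatorname{next}(r,j,y,q);\ C(r)_1,\dots,C(r)_n\big).$$
4. At the end of $T_\alpha$, print `end`.

After the last part, $P$ accepts. We call the output of an accepting computation a *script*. Its items are encoded by fixed-length blocks of $O(\log H)$ bits, with the constant depending only on $e$.

The machine $P$ never stores a row of $M$, so it uses space $O(DH^2)$. For large $H_0$, we may take it to be a one-tape machine that uses at most $B^2$ cells and whose state indicates the bit just printed, if any. If each $T_\alpha$ has at most $\tau$ pairs, then $P$ takes at most $\tau2^{O(DH^2)}\le\tau2^{B^2}$ steps.

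The *reader* is the following tagged automaton on scripts. It begins by guessing $t\in F$, which it keeps throughout.

- At `start`, it sets $q$ to the initial memory of the fingerprint test.
- At `column`, it guesses $q'\in Q$.
- Whenever a record of that column begins with its own $t$ and $q$, followed by a value other than $q'$, it must choose one of the record's $n$ entries. It then takes a transition tagged with that entry.
- After the records of the column, it replaces $q$ by $q'$.
- At `end`, it rejects if the mismatch flag of $q$ is set.

All other transitions are untagged, and the reader accepts if it survives the script. It stores $t,q,q'$, the item being read and constantly many flags. In particular, it never stores a whole codeword. Its size is $H^{O(1)}$, with the exponent depending only on $e$.

**Lemma 9.** *Consider a script with underlying transcripts $(T_\alpha)_{\alpha\in F}$.*

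1. *If every $T_\alpha$ is correct, then no set of at most $D$ tags blocks the script in the reader.*
2. *If no $T_\alpha$ passes the long seed $r$, then the entries of $C(r)$ block the script.*

*Proof.* For the first claim, let $|Z|\le D$. By Lemma 8 and (3), the reader can choose $t$ so that $h_t$ is injective on the seeds covered by $Z$. Consider part $\alpha$.

Suppose that a covered seed $r$ has $h_t(r)=\alpha$. The reader then always guesses $q'=\operatorname{next}(r,j,y,q)$. Any record that demands a tag comes from a different seed with the same hash value. That seed is not covered, so the record has an entry outside $Z$. The flag is never set, because $T_\alpha$ is correct.

If no covered seed hashes to $\alpha$, the reader always guesses $q'=q$. Again every demand can be met outside $Z$, and the flag is never set. This gives an accepting run that avoids $Z$.

For the second claim, take a run that avoids the entries of $C(r)$. Let $t$ be its initial guess, and put $\alpha=h_t(r)$. Every column of part $\alpha$ has a record for $t$, the current $q$ and the seed $r$. The run cannot use any entry of that record, so it must have guessed $q'=\operatorname{next}(r,j,y,q)$. It therefore carries out the test of $T_\alpha$ with seed $r$, and rejects at `end`. ∎

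### 4.5 Checking the script

It remains to prevent the setter from supplying a false script. We require her to write out the computation of $P$ that prints it.

*Proof of Lemma 6.* Short seeds are the elements of $\Lambda^c$. We order them linearly and identify them with the field of size $B^c$. They test transcripts of $P$ with $(h,\lambda)=(B^2,1)$.

**The automaton.** It checks that its input has the form

$$
\square^{B^c}\,X_1\,\square^{B^c}\,X_2\cdots\square^{B^c}\,X_J\,\square^{B^c}\,\square^*,
$$

where each $X_i$ is a locally correct transcript of $P$, of width $B^2$, on input $(z,H,\ell)$. Meanwhile, it moves a pointer through the short seeds.

- On a symbol $\square$, it may leave the pointer where it is. Alternatively, it may *discard* the current seed by taking a transition tagged with one of the seed's $c$ entries, and advance the pointer.
- On a transcript $X_i$, it may leave the pointer where it is. Alternatively, it may *use* the current seed. In that case it runs the fingerprint test on $X_i$ with this seed. In parallel, it runs the reader, with its tags, on the bits printed by the states in the second rows of the pairs of $X_i$. It rejects unless the test is passed and the reader accepts. It then advances the pointer.

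The automaton accepts if the format is right and every short seed has been discarded or used.

It stores the reader's state and constantly many counters and field elements of $O(\log H)$ bits each. Its input alphabet has constant size. It can thus be constructed in time $H^\gamma$, where $\gamma$ depends only on $e$. Constant factors that depend on $M$ are absorbed by enlarging $H_0$.

**Property 1.** Let $P$ guess the same correct transcript of $M$ for every $\alpha$. Let every $X_i$ be the transcript of this computation of $P$. For large enough $\gamma$, the resulting input has length at most $\tau2^{H^\gamma}$, and it can be padded to any greater length.

Let $|Z|\le D$. At most $D^c=J$ short seeds have all their entries in $Z$. The automaton uses these seeds on successive copies $X_i$, avoiding $Z$ by Lemma 9. It discards every other seed through an entry outside $Z$, and the blocks of $\square$ are long enough for this. Hence $Z$ does not block the input.

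**Property 2.** If $x$ has the wrong format, then $\operatorname{cut}(x)=0$. Otherwise, by (2), each incorrect $X_i$ passes fewer than $B^2$ short seeds. Since

$$
JB^2=D^cH^{2e}<D^cH^c=B^c,
$$

there is a short seed $s$ that no incorrect $X_i$ passes.

Each correct $X_i$ describes an accepting computation of $P$. It therefore yields $B^2$ locally correct transcripts of $M$, each with at most $|x|$ pairs. By hypothesis, none of these is correct. There are at most $JB^2$ of them in total, and by (2) each passes less than a fraction $H^2/|K|=1/(JB^2)$ of the long seeds. So there is a long seed $r$ that none of them passes.

Let $Z$ consist of the entries of $s$ and of $C(r)$, and suppose that an accepting run avoids $Z$. The run cannot discard $s$, so it uses $s$ on some $X_i$. By the choice of $s$, this $X_i$ is correct. The reader then accepts its script while avoiding the entries of $C(r)$, contrary to Lemma 9. Thus $Z$ blocks $x$, and

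$$
\operatorname{cut}(x)\le c+n=f\ell+3e+2\le\gamma\ell
$$

for $\gamma\ge f+3e+2$. ∎

This completes the proof of Theorem 3.

### 4.6 Few failures and competitive setters

In the negative case of the reduction, the guesser fails only $O(\ell)$ times, however large the alphabet is. This shows that the exponent in Theorem 2 has the right order, even with a gap.

**Theorem 10.** *For every $0<\varepsilon<1/2$ there is $\delta>0$ such that the following holds for every sufficiently large fixed $d$. No deterministic algorithm using space $O(N^{\delta d})$ distinguishes DFAs with $W_*(L)<d$ from DFAs with $W_*(L)\ge\max\{d,\sigma^{1-\varepsilon}\}$. In particular, free-length Evil Hangman on DFAs is not fixed-parameter tractable in $d$.*

*Proof.* The reduction in Theorem 3 takes time at most $H^{\gamma'}$, where $\gamma'$ depends only on $\varepsilon$. Put $\ell=\lfloor d/\gamma\rfloor$ and $\delta=1/(2\gamma\gamma')$. By the space hierarchy theorem, some language is decidable in space $O(|z|^\ell)$ but not in space $O(|z|^{\ell-1})$.

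Apply Lemmas 6 and 5 to a machine for this language, with $H=\Theta(|z|)$ large enough. Negative instances have $W_*(L)<\gamma\ell\le d$, and positive instances have $W_*(L)\ge\max\{d,\sigma^{1-\varepsilon}\}$. An algorithm as in the statement would therefore decide the language in space $O(|z|^{\gamma'}+|z|^{d/(2\gamma)})$. For large $d$, both exponents are at most $\ell-1$, a contradiction. ∎

Hardness of evaluating a game does not by itself make playing it hard, so we prove this separately. Following [4], call a setter *$\rho$-competitive* if there is a constant $\beta$ such that, on every instance, the number $w$ of failures she guarantees satisfies $\rho w+\beta\ge W_*(L)$.

**Theorem 11.** *Fix $0<\varepsilon<1$. For every deterministic $\sigma^{1-\varepsilon}$-competitive setter in the free-length game on DFAs, it is EXPSPACE-hard to compute the parity of the length she announces. In particular, no such setter runs in polynomial space.*

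*Proof.* Apply the reduction of Theorem 3, with parameter $\varepsilon/3$, to an EXPSPACE-complete language and to its complement, using the same $H$ and $\ell$. An input $z$ yields two languages $L_0$ and $L_1$. One has value at least $B^{1-\varepsilon/3}$ and the other at most $(2B)^{\varepsilon/3}$, where $B=H^e$. Knowing which is which decides $z$.

Double every letter in the words of both languages, append a new letter to the words of the second, and take the union. Doubling and appending do not change values. The union has a DFA of polynomial size over at most $4B+1$ letters, with $L_0$ represented at even lengths and $L_1$ at odd lengths.

A length of the wrong parity gives $\sigma^{1-\varepsilon}w+\beta=O(B^{1-2\varepsilon/3})$. For large $H$, this is less than $B^{1-\varepsilon/3}$. So the setter must announce the right parity. ∎

## 5 Other Languages and Word Lengths

We now complete the table and then return to word lists.

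### 5.1 Lengths in unary

**Theorem 12.** *With $k$ in unary, Evil Hangman is PSPACE-complete for DFAs, NFAs and context-free grammars. Hardness holds for DFAs that accept finite languages.*

*Proof.* Membership is part of Theorem 2. For hardness, take a formula $\forall u_1\exists y_1\cdots\forall u_n\exists y_n\,\psi$, with $\psi$ in conjunctive normal form.

For each $j\in[n]$ and each bit $v$, create three letters $0_{j,v},1_{j,v},?_{j,v}$. *Block $j$* encodes a bit $u_j$ and a message $\mu_j\in\{0,1,?\}^n$. It is the string $01?\mu_j$, written in the letters indexed by $(j,u_j)$. If $\mu_j[i]\ne{?}$, the block *declares* that value for $y_i$. Consider the following checks on a sequence of $n$ blocks.

- For each $i$: exactly one of the two values is declared for $y_i$, and some block $j\le i$ declares it.
- For each clause: it is satisfied by some $u_j$ or by some declared value.

Number the checks $1,\dots,p$ and create letters $a_1,\dots,a_p$. The language consists of the words formed by a letter $a_i$ followed by blocks $1,\dots,n$ that satisfy check $i$. All these words have length $k=1+n(n+3)$. A DFA needs to store only $i$, its position and constantly many bits. We claim that $W_k\ge n+p-1$ if and only if the formula is true.

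Suppose it is true. The setter rejects the first $p-1$ guesses among the $a_i$. She also rejects the first guess concerning each block $j$, which fixes $u_j$ to the opposite bit. At that moment she fixes $\mu_j$. If $u_1,\dots,u_i$ is the longest prefix fixed so far, then $\mu_j$ declares $y_1,\dots,y_i$ according to a fixed winning strategy for the formula. She answers all other guesses truthfully.

Among blocks $1,\dots,i$, the last one to be fixed declares $y_i$. The completed blocks therefore satisfy every check, whatever the order of guesses. Her answers are thus legal, and they force $n+p-1$ failures.

Suppose the formula is false. The guesser treats the blocks in order. At block $j$, he computes the move $v$ of a winning universal strategy and asks $0_{j,1-v}$. He then knows $u_j$ and reveals the block without further failure. He takes $y_j$ to be a value declared so far, choosing arbitrarily if there is none.

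If one of these $n$ guesses succeeds, he fails at most $(n-1)+(p-1)$ times in total. If they all fail, the bits $u_j$ follow his strategy, so some check is violated. The first letter then has at most $p-1$ candidates, and he fails at most $n+(p-2)$ times. ∎

A DFA converts to a context-free grammar in polynomial time. Theorems 2 and 3 therefore also give NEXP-completeness for grammars when $k$ is binary.

### 5.2 Context-free languages with free length

**Theorem 13.** *For every fixed positive multiple $\sigma$ of three, no algorithm distinguishes context-free grammars over $\sigma$ letters with $W_*(L)=0$ from those with $W_*(L)\ge\sigma/3$.*

*Proof.* It is undecidable whether two context-free languages $L_1,L_2\subseteq\{a,b\}^*$ intersect [3]. Let $L_2'$ be $L_2$ with $b$ replaced by a new letter $c$. Let $L$ be the concatenation of $\sigma/3$ copies of $abL_1\cup acL_2'$, written over disjoint alphabets $\{a_i,b_i,c_i\}$.

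Suppose $L_1\cap L_2=\emptyset$. Guessing the letters $a_i$ never fails and reveals the boundaries of the factors. The positions of $a_i$ then determine the $i$th factor, so $W_*(L)=0$.

Suppose $x\in L_1\cap L_2$. Each factor can be either of the two words obtained from $x$, independently of the others. The setter can therefore reject the first guess in each pair $\{b_i,c_i\}$. ∎

### 5.3 Word lists

The parameterized question in [4] concerns explicit dictionaries. We answer it by a reduction from the following problem, which is W[P]-complete when parameterized by $\kappa$ [1].

> **Minimum Axiom Set.** Given a finite set $U$, rules $A\to u$ with $A\subseteq U$ and $u\in U\setminus A$, and an integer $\kappa$, decide whether all of $U$ can be derived from at most $\kappa$ of its elements. A rule derives $u$ once every element of $A$ is available.

**Theorem 14.** *Given an explicit dictionary $S$, with alphabet and word length unbounded, deciding whether $W(S)<d$ is W[P]-hard when parameterized by $d$. Hence Evil Hangman on word lists is not fixed-parameter tractable in $d$ unless FPT = W[P].*

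*Proof.* Assume $U\ne\emptyset$ and $\kappa\ge1$. The dictionary has a word $w_0$, a word $w_u$ for each $u\in U$, and a pair of words $g_i,g_i'$ for each $i\in[\kappa]$. Each of the following letters has two reserved positions, *left* and *right*, and occurs only as specified.

- The *axiom letter* $(i,u)$ occurs on the left in $g_i$ and $g_i'$, and on the right in $w_u$.
- The *rule letter* $A\to u$ occurs on the right in $w_u$. It occurs on the left in $w_0$ and in every $w_v$ with $v\in U\setminus(A\cup\{u\})$.

All remaining positions of a word hold a letter private to that word. We claim that $W(S)\le\kappa$ if and only if $\kappa$ axioms suffice. The theorem follows with $d=\kappa+1$.

Suppose that $u_1,\dots,u_\kappa$ suffice, with repetitions allowed. The guesser asks $(1,u_1),\dots,(\kappa,u_\kappa)$. A first success leaves at most two candidates, so he finishes with at most $\kappa$ failures in total.

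If all these guesses fail, the candidates are $w_0$ and the words $w_v$ for which $v$ is not an axiom. He now asks the rule letters in the order of a derivation. When he asks $A\to u$, the words of the premises have been eliminated, so the guess succeeds. It either identifies $w_u$ or eliminates it. He therefore finishes without another failure.

Now suppose that $\kappa$ axioms do not suffice. We show that the words avoiding any $\kappa$ letters form a dictionary of positive value. The setter can then reject the first $\kappa$ guesses and force one more failure.

If some pair $g_i,g_i'$ contains none of the letters, we are done, since its two words differ only in their private letters. Otherwise, as each letter meets at most one pair, all $\kappa$ letters are axiom letters or private letters of the pairs. Let $Y\ne U$ be the set derivable from the elements named by these axiom letters. The words of

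$$
S'=\{w_0\}\cup\{w_v:v\in U\setminus Y\}
$$

avoid all $\kappa$ letters, and $|S'|\ge2$.

A letter that occurs in every word of $S'$ must be a rule letter $A\to u$ with $A\subseteq Y$. Then $u\in Y$, so the letter is on the left throughout $S'$ and is uninformative. Every informative guess can thus be made to fail, and $W(S')\ge1$. ∎

## 6 Discussion

Evil Hangman is provably intractable on languages for which membership is trivial. On DFAs with free length, estimating its value within $\sigma^{1-\varepsilon}$ is EXPSPACE-hard (Theorem 3), and so is making a $\sigma^{1-\varepsilon}$-competitive opening move (Theorem 11).

A good opening move may also be very large. Apply Lemma 6 to a machine that counts to $2^{2^\ell}$ before accepting. The resulting DFA has size polynomial in $\ell$ and satisfies $W_*(L)\ge\sigma^{1-\varepsilon}$. Yet property 2 of that lemma gives $W_k(L)\le\sigma^\varepsilon$ for every $k<2^{2^\ell}$.

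Large alphabets are necessary for these results. For a fixed alphabet, the algorithm of Theorem 2 uses nondeterministic logarithmic space, so the free-length game on NFAs can be evaluated in polynomial time. For context-free grammars, in contrast, three letters already give undecidability.

Two questions remain. First, Theorem 12 concerns the exact value, and our gap construction uses scripts of exponential length. We do not know whether Gap Evil Hangman is PSPACE-hard for unary lengths. Second, Theorem 14 is only a lower bound, and we do not know whether the guesser's problem on word lists belongs to W[P].
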